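# A Computational Barrier to Simultaneous Safe Screening in Doubly Sparse Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a model trained on $n$ samples and $d$ features has $k$ active samples and $k$ active features. Its optimality can be verified from $(n+d)k$ entries of the data matrix. Given unlimited computation, it can also be found from $(n+d)\,\mathrm{poly}(k,\log(n+d))$ entries. We show that no polynomial-time algorithm achieves this, assuming that a planted version of Label Cover is hard.

For every constant $C$, we construct $N\times N$ training sets for the $L_1$-penalized smoothed hinge SVM whose exact solution is determined by $O(Nk^3\log N)$ adaptively chosen entries. Yet any procedure that runs in time $N^C$ and reads $Nk^C$ entries screens no better than random deletion. If it is safe, it removes only a vanishing fraction of the features and of the samples. It cannot identify even one active feature or sample. The same lower bound holds for the LP-based SVM, and for zero-sum games with a unique equilibrium of small support.

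**Keywords:** Safe screening, Safe keeping, Support vector machines, Query complexity, Planted problems

## 1 Introduction

A sparse support vector machine (SVM) depends on a small submatrix of its training data. The columns of this submatrix are the *active* features, and its rows are the *active* samples. *Safe screening* removes features [1] or samples [2] that are guaranteed to lie outside it. Shibagaki, Karasuyama, Hatano and Takeuchi [3] called a model that is sparse in both directions *doubly sparse*. They showed that each kind of screening strengthens the other, and the idea was developed further in [4].

These rules begin by reading the whole matrix. For a model that is sparse in only one direction, this is unavoidable, because even checking optimality involves every entry. A doubly sparse solution, however, can be checked from its active rows and columns alone. It is therefore natural to ask whether the synergy between the two screenings can make *finding* the solution nearly as cheap as *checking* it.

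Several results suggest that it can. Sampling methods [5] and sparse primal-dual methods [6] avoid full passes over the data, at a cost that depends on a margin or a condition number. For zero-sum games, even this dependence can be removed. A strict saddle point of an $N\times N$ matrix can be found from $O(N)$ entries [7], and in $O(N)$ randomized time [8]. Maiti, Boczar, Jamieson and Ratliff [9] find equilibria of support size $k$ from $Nk^5\,\mathrm{polylog}\,N$ entries. Their algorithm searches a matrix indexed by all candidate supports, so its running time is not polynomial when $k$ grows.

In this paper, we show that the large running time is necessary, under a hypothesis about planted Label Cover. The training problem is convex, so it can be solved in polynomial time. It can also be solved from few entries. Our main theorem says that no algorithm does both. In particular, there is no training algorithm with running time $(n+d)\,\mathrm{poly}(k,\log(n+d))$. The lower bound allows randomization and arbitrary adaptive access to entries, so it covers every schedule of alternation between features and samples.

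Trade-offs between time and information are known for functions built from cryptographic primitives [10], and for statistical problems whose optimal estimators are hard to compute [11, 12]. Here the target is the unique solution of a standard convex program. We know of no earlier lower bound of this kind for safe screening or for zero-sum games.

The main difficulty is that each entry can be reached from its row and from its column, so the two active sets must be hidden at once. We make the data close to a low-rank matrix, apart from one exceptional row and one exceptional column. Each of them takes part in a linear dependency of size $k$. With unlimited time, one can search for these dependencies. An efficient procedure cannot find them, and the rank is too large for it to test every row or column directly.

### 1.1 Notation and outline

We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{0,t\}$. The rows and columns of a matrix $Z$ are $Z_{i:}$ and $Z_{:j}$. The indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$, and $\mathbf e_p$ is a standard basis vector. Unmarked norms are Euclidean. Constants hidden in asymptotic notation may depend on $C$.

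§2 gives the problem, the bound for unlimited computation, and the hypothesis. §3 contains the main theorem and its construction. §4 treats safe keeping, §5 treats the LP-based SVM and games, and §6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem formulation

We use the classification model of [3], with the parameters $\lambda=1/n$, $\beta=1$ and $\gamma=1/2$. Let $Z_{ij}=y_iX_{ij}$, where $X$ is the $n\times d$ design matrix and $y_i\in\{\pm1\}$ are the labels. After multiplication by $n$, the training problem is

$$\min_w\ \|w\|_1+\tfrac12\|w\|^2+\sum_{i\in[n]}\ell(Z_{i:}w),\qquad \ell(t)=\max_{0\le a\le1}\Big\{a(1-t)-\frac{a^2}4\Big\}.\tag{1}$$

Here $\ell$ is the smoothed hinge loss. The primal and dual solutions form the unique saddle point $(w^*,\alpha^*)$ of

$$\Phi(w,\alpha)=\|w\|_1+\tfrac12\|w\|^2+\sum_i\Big(\alpha_i-\frac{\alpha_i^2}4\Big)-\alpha^\top Zw$$

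on $\mathbb R^d\times[0,1]^n$. They are characterized by the KKT conditions

$$w_j=\operatorname{sign}(Z_{:j}^\top\alpha)\,\big[|Z_{:j}^\top\alpha|-1\big]_+,\qquad \alpha_i=\min\big\{1,\ 2[1-Z_{i:}w]_+\big\}.\tag{2}$$

Feature $j$ is active if $w_j^*\ne0$, and sample $i$ is active if $\alpha_i^*\ne0$. In [3], samples with $\alpha_i^*=1$ also count as non-active. Our hard instances have no such samples.

A *screening procedure* is a randomized algorithm that reads entries of $Z$ adaptively and outputs features and samples to be discarded. It is *safe* if it never discards an active one.

### 2.2 Screening with unlimited computation

The following lemma adapts the random elimination idea of [9] to problem (1). It is the baseline for our lower bound.

**Lemma 1.** *Let $Z$ have integer entries of absolute value at most $2^L$. Suppose that at most $k$ features and at most $k$ samples are active. Given $k$ and $L$, a randomized algorithm finds $(w^*,\alpha^*)$ without error and reads, in expectation,*

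$$O\big((n+d)\,k^3\,(L+\log(n+d))\big)$$

*entries.*

The proof is in Appendix A.1.

### 2.3 Planted Label Cover

Let $P$ be a prime and let $q\le P$. Consider the bipartite graph with left vertices $[q]\times\mathbb F_P$ and right vertices $\mathbb F_P^2$, in which the right vertex $(a_0,a_1)$ is adjacent to $(t,a_0+a_1t)$ for each $t\in[q]$. We call $t$ the *role* of the left vertex $(t,a)$. Every right vertex has one neighbor of each role. Every left vertex has $P$ neighbors, and two left vertices have at most one common neighbor.

An instance assigns to each edge $\tau e$ a map $\pi_{\tau e}$ from a left alphabet $[\sigma]$ to a right alphabet of size $\Gamma$. We compare two distributions.

* **Null.** All values $\pi_{\tau e}(v)$ are independent and uniform.
* **Planted.** Draw a null instance. Draw independent uniform labels $z_\tau$ on the left and $g_e$ on the right. Then reset $\pi_{\tau e}(z_\tau):=g_e$ on every edge.

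**Hypothesis H.** *For every $c$ there is an integer $K=K(c)\ge1$ with the following property. Along any sequence with $P\to\infty$, $q=(\log P)^{O(1)}$, $\Gamma=P^{O(1)}$ and $\sigma=(P\Gamma)^K$, circuits of size $\sigma^c$ distinguish the two distributions with advantage $o(1)$.*

Random and planted Label Cover are studied in [13], and a related planted assumption is used in [14]. The particular formulation above is ours, and we do not derive it from a worst-case assumption. It asks only that the exponent of the distinguishing cost grow without bound as $K$ grows. A calculation of the low-degree type [15] supports it. By a *record* we mean the list $(\pi_{\tau e}(v))_e$ for one pair $(\tau,v)$.

**Lemma 2.** *Let $\sigma=(P\Gamma)^K$ with $K\ge3$. If $\Psi$ is a sum of functions, each depending on at most $K$ records, then*

$$|\mathbb E_{\rm planted}\Psi-\mathbb E_{\rm null}\Psi|\le\frac2P\sqrt{\operatorname{Var}_{\rm null}\Psi}.$$

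The proof is in Appendix A.2. The lemma is not used below.

## 3 Simultaneous safe screening in polynomial time

The following theorem is our main result.

**Theorem 3.** *Assume Hypothesis H, and fix an integer $C\ge4$. There are $\eta>0$ and a sequence of distributions on $N\times N$ training sets, with $N\to\infty$ and a parameter $N^\eta\le k\le N^{1/(2C)}$, such that the following hold.*

*(a) With probability $1-o(1)$, the entries are integers of $O(\log N)$ bits, and problem (1) has exactly $k$ active features and $k$ active samples.*

*(b) Every screening procedure that runs in time $N^C$ and reads at most $Nk^C$ entries satisfies*

$$\Pr[\text{an active sample is discarded}]\ \ge\ \mathbb E[\text{fraction of samples discarded}]-o(1).$$

*The same inequality holds for features.*

Thus a safe procedure with these resources removes an $o(1)$ fraction of the samples and of the features. A procedure that removes half of either is wrong with probability at least $1/2-o(1)$. By Lemma 1, the same instances can be screened perfectly from $O(Nk^3\log N)$ entries.

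We construct the instances in three steps.

### 3.1 Sharing a basis vector

The first step writes a basis vector $\mathbf e_p$ as a sum of a few real vectors, none of which reveals $p$. This is a distributed point function [16]. Our construction is a real-valued variant of the information-theoretic ones in [17], which use matching vectors [18].

**Lemma 4.** *For integers $T\ge2$ and $M\ge5$, there are an even integer $q=O(\log^3T)$, a set $\Omega$ with $TM\le|\Omega|=O(T^4M)$, and explicit maps*

$$\mathrm{sh}_{t,p}:\Omega\to\Omega,\qquad \mathrm{dec}_t:\Omega\to[-M,M]^T\qquad(t\in[q],\ p\in[T])$$

*with two properties. Each $\mathrm{sh}_{t,p}$ is a bijection. For each $p$, all but a $4/M$ fraction of the seeds $g\in\Omega$ satisfy*

$$\sum_{t\in[q]}\mathrm{dec}_t(\mathrm{sh}_{t,p}(g))=\mathbf e_p.\tag{3}$$

The proof is in Appendix A.3.

### 3.2 Hiding a long vector in a short sum

In a planted instance, $qP$ left labels agree on $P^2$ independent seeds. By Lemma 4, one sum of $qP$ vectors can therefore encode $P^2$ basis vectors. These basis vectors can themselves describe the planted labels of a larger graph. Repeating this step gives any polynomial ratio between the length of the encoded vector and the number of summands.

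From now on, $h$ is an integer tending to infinity, and

$$s=h^{2C+1},\qquad R=h^{2C+2}.$$

A *dictionary* is a list $(a_\iota,b_\iota)_{\iota\in[W]}$ with $a_\iota\in\mathbb Q^R$ and $b_\iota\in\{0,\pm1\}^W$.

**Lemma 5.** *Assume Hypothesis H, and fix $C$ and $c$. For all large $h$ there are integers $h<k\le h^2$ and $R\le W\le h^{O(1)}$, together with the following distributions:*

* *for each $\mu\in[-h,h]^R$, a distribution $\mathrm{Real}(\mu)$ of a dictionary and a key $\mathcal K\subset[W]$ of size $k-1$;*
* *a distribution $\mathrm{Ideal}$ of a dictionary, which does not depend on $\mu$.*

*The entries of each $a_\iota$ have $O(h)$ bits and magnitude $h^{O(1)}$. Moreover, uniformly in $\mu$:*

*(i) Under $\mathrm{Real}(\mu)$, with probability $1-o(1)$,*
$$\Big\|\mu+\sum_{\iota\in\mathcal K}a_\iota\Big\|_\infty\le h2^{-h}\qquad\text{and}\qquad\sum_{\iota\in\mathcal K}b_\iota=0.$$

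*(ii) Circuits of size $W^c$ distinguish the dictionaries of $\mathrm{Real}(\mu)$ and $\mathrm{Ideal}$ with advantage $o(1)$.*

*(iii) Under $\mathrm{Ideal}$, with probability $1-o(1)$, every $b_\iota$ is at distance at least $1/(2\sqrt s)$ from the span of any $s-1$ others.*

The proof is in Appendix A.4. The vectors $a_\iota$ carry the hidden sum. The vectors $b_\iota$ will ensure that no short linear dependency remains once the planted labels are removed.

### 3.3 The training set

Apply Lemma 5 with a sufficiently large $c=c(C)$, and put

$$D=hsW,\qquad N_1=hDW,\qquad N=N_1+DW,\qquad \Lambda=2ks^2h.$$

There are $N_1$ *plain* rows, and $D$ copies of a *dictionary* row for each $\iota\in[W]$. We assign a vector $u_i\in\mathbb R^R$ to every row as follows.

1. Give the plain rows independent standard Gaussian vectors. Choose a plain row $i^*$ uniformly.
2. Draw a dictionary and a key $\mathcal K$ from $\mathrm{Real}(u_{i^*})$. If $u_{i^*}\notin[-h,h]^R$, use $\mathrm{Real}(0)$ instead.
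3. Draw an $R\times W$ standard Gaussian matrix $H$. Give every copy of $\iota$ the vector $a_\iota+Hb_\iota$.
4. Choose one copy number uniformly from $[D]$. Let $\mathcal S$ consist of $i^*$ and that copy of each $\iota\in\mathcal K$.

Repeat these steps independently for the columns, obtaining vectors $v_j$, a plain column $j^*$ and a set $\mathcal F$. With independent $U_{ij}$ uniform on $[0,1)$, define

$$\hat Z_{ij}=4+\big\lfloor\Lambda\langle u_i,v_j\rangle+U_{ij}\big\rfloor-2k\,\mathbb 1[i=i^*]+2k\,\mathbb 1[j=j^*].\tag{4}$$

The matrix $Z$ equals $\hat Z$, except that its $\mathcal S\times\mathcal F$ block is replaced by $3\cdot\mathbf 1\mathbf 1^\top+kI$. For any fixed labels, the design matrix is $X_{ij}=y_iZ_{ij}$.

The next lemma identifies the solution.

**Lemma 6.** *With probability $1-o(1)$, all entries of $Z$ have magnitude $h^{O(1)}$, and*

$$Z_{i:}\mathbf 1_{\mathcal F}\ \begin{cases}=4k&(i\in\mathcal S),\\ \ge4k+1&(i\notin\mathcal S),\end{cases}\qquad Z_{:j}^\top\mathbf 1_{\mathcal S}\ \begin{cases}=4k&(j\in\mathcal F),\\ \in[0,4k-1]&(j\notin\mathcal F).\end{cases}\tag{5}$$

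*When (5) holds, the active samples and features of (1) are exactly $\mathcal S$ and $\mathcal F$.*

The last lemma says that an efficient procedure cannot locate this solution.

**Lemma 7.** *Consider an algorithm that runs in time $N^C$, reads at most $Nk^C$ entries of $\hat Z$, and outputs a set $\mathcal O$ of rows. With probability $1-o(1)$, it reads no entry in $\mathcal S\times\mathcal F$. Furthermore,*

$$\Pr[i^*\in\mathcal O]=\mathbb E|\mathcal O|/N+o(1).$$

*The corresponding statement holds for columns.*

Lemmas 6 and 7 are proved in Appendices A.5 and A.6. Theorem 3 is deduced from them in Appendix A.7.

## 4 Safe keeping of active features and samples

*Safe keeping* [3] certifies that a feature or a sample is active. One might hope to certify a few indices cheaply, and then to read their rows and columns to find the rest. On our instances, the first step is already impossible.

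**Theorem 8.** *In the setting of Theorem 3, let an algorithm run in time $N^C$, read at most $Nk^C$ entries, and output one feature or one sample. Its output is active with probability $o(1)$.*

The proof is in Appendix A.7.

## 5 LP-based SVM and zero-sum games

The second model in [3] is the LP-based SVM. With $\lambda=1/n$, it is

$$\min_w\ \|w\|_1+\sum_i[1-Z_{i:}w]_+.\tag{6}$$

We also consider the zero-sum game $\max_w\min_\alpha\alpha^\top Zw$ over two probability simplices.

**Theorem 9.** *On the instances of Theorem 3, with probability $1-o(1)$, problem (6) has unique primal and dual solutions, and the game has a unique equilibrium. In both cases the supports are $\mathcal F$ and $\mathcal S$. Hence Theorems 3 and 8 hold for both problems.*

The proof is in Appendix A.8. Under Hypothesis H, the query bound of [9] therefore cannot be attained in polynomial time. This remains true if $k^5$ is replaced by any polynomial in $k$ and the bit length of the entries.

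## 6 Conclusions

Double sparsity makes a few rows and columns sufficient to determine a model. Under Hypothesis H, it does not make them sufficient for an efficient algorithm, even one that only has to discard a constant fraction of the data safely.

The result has two main limitations. First, it rests on an average-case hypothesis. Second, the exponent $\eta$ is small. Our bounds exceed $N$ times any fixed polynomial in $k$, but they remain far below $N^2$. We do not know whether efficient screening requires $N^{2-o(1)}$ entries when $k=N^{o(1)}$.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Fix the supports of the solution, the signs of $w^*$, and the set of $i$ with $\alpha_i^*=1$. By (2), the remaining coordinates solve an integer linear system in at most $2k$ unknowns. After the sample equations are halved, its matrix is a positive diagonal matrix plus a skew-symmetric matrix, so it is nonsingular. By Cramer's rule, each coordinate is a ratio of integers of $O(k(L+\log 2k))$ bits.

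Hence $z^*=(w^*,\alpha^*)$ belongs to a known finite set $\mathcal C\subset\mathbb R^d\times[0,1]^n$ of pairs of $k$-sparse vectors, with

$$\log|\mathcal C|=O\big(k^2(L+\log(n+d))\big).$$

Say that $(w,\alpha)$ *beats* $(w',\alpha')$ if $\Phi(w,\alpha')<\Phi(w',\alpha)$. Two pairs cannot beat each other. By strict convexity and concavity, $z^*$ beats every other pair.

Choose a surviving candidate $(w',\alpha')$ uniformly, and read the rows and columns in its supports. These entries suffice to test (2). They also determine which candidates beat $(w',\alpha')$. Stop if (2) holds, and otherwise retain only the candidates that beat it.

The pair $z^*$ survives until the algorithm stops. Each round at least halves the expected number of survivors. Thus the algorithm is still running after $t$ rounds with probability at most $2^{-t}|\mathcal C|$. A round reads at most $(n+d)k$ entries, which proves the bound. ∎

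### A.2 Proof of Lemma 2

Records are independent under the null distribution. Take the orthogonal Efron–Stein decomposition of the likelihood ratio with respect to the records.

The component of a set $\mathcal U$ of $u$ records vanishes unless they belong to distinct left vertices. If they do, it equals $\sigma^{-u}$ times the corresponding component of their joint density given that all of them are planted. For $u=1$, this density is constant, so the component vanishes.

Let $n_e$ be the number of left vertices of $\mathcal U$ adjacent to $e$. The squared norm of the joint density is

$$\Gamma^{\sum_e[n_e-1]_+}\le\Gamma^{\binom u2},$$

because two left vertices have at most one common neighbor. There are at most $(qP\sigma)^u$ sets $\mathcal U$. The components with $1\le u\le K$ therefore have total squared norm at most

$$\sum_{u=2}^K\Big(\frac{qP\,\Gamma^{(u-1)/2}}{\sigma}\Big)^u\le\sum_{u\ge2}P^{-u}\le\frac2{P^2}.$$

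The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Lemma 4

Let $m\ge2$ be the least integer with $m^m\ge T$, and identify $[T]$ with a subset of $\{0,\dots,m-1\}^m$. Choose a prime $Q$ with $m^3<Q<2m^3$. In $\mathbb F_Q^{m+2}$, put

$$\varphi(p')=(1,\ p',\ \|p'\|^2),\qquad \chi(p)=(\|p\|^2,\ -2p,\ 1).$$

Then $\langle\varphi(p'),\chi(p)\rangle=\|p-p'\|^2$, which is zero modulo $Q$ exactly when $p=p'$.

Fix $f:\mathbb F_Q\to\{-1,1,2\}$ whose values sum to zero over the integers. Such a function exists: set $f(0)=2$, and choose signs that sum to $-2$ on the other $Q-1$ points.

Let $\Omega=\mathbb F_Q^{m+2}\times\{0,\dots,M-1\}$ and $q=2Q$. Since $(m-1)^{m-1}<T\le m^m$, the stated size bounds hold. Index the roles by $(x,\epsilon)\in\mathbb F_Q\times\{0,1\}$, and define

$$\mathrm{sh}_{(x,\epsilon),p}(r,\rho)=\big(r+x\chi(p),\ (\rho+\epsilon\kappa)\bmod M\big),\qquad \kappa=\frac2{f(\langle\varphi(p),r\rangle)}\in\{1,\pm2\},$$

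$$\mathrm{dec}_{(x,\epsilon)}(r',\rho')_{p'}=\frac{(-1)^{1-\epsilon}}{2Q}\,\rho'\,f(\langle\varphi(p'),r'\rangle).$$

The first map is a bijection, since its value determines $r$, then $\kappa$, and then $\rho$.

If $2\le\rho\le M-3$, no reduction modulo $M$ occurs. Coordinate $p'$ of the sum in (3) is then

$$\frac{\kappa}{2Q}\sum_{x\in\mathbb F_Q}f\big(\langle\varphi(p'),r\rangle+x\|p-p'\|^2\big).$$

For $p'\ne p$, the argument runs through $\mathbb F_Q$, so this is $0$. For $p'=p$, it is $1$ by the definition of $\kappa$. ∎

### A.4 Proof of Lemma 5

**Parameters.** Choose $J$ with $2(3/2)^{J-1}\ge2C+3$. For $l\in[J]$, let $P_l$ be the least prime that is at least $h^{(3/2)^{J-l}}$. Put $M=hP_1^2$. The constants $K_1,\dots,K_J$ will be fixed in the proof of (ii).

Start with $T_1=2$. Given $T_l$, apply Lemma 4 to $(T_l,M)$ to obtain $q_l$ and $\Omega_l$. Level $l$ uses the graph with parameters $(P_l,q_l)$. Its right alphabet is $\Omega_l\times[M]$, of size $\Gamma_l$. We call the two parts of a symbol its *seed* and its *tag*. Set

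$$\sigma_l=(P_l\Gamma_l)^{K_l},\qquad T_{l+1}=\sigma_l.$$

All these numbers are $h^{O(1)}$, and $q_l=(\log h)^{O(1)}$. For large $h$,

$$q_l\le P_l,\qquad Rh\le P_1^2,\qquad q_lP_l\le P_{l+1}^2,\qquad \sigma_l\le\sigma_{l+1}\le\sigma_l^{6K_{l+1}}.\tag{7}$$

The last inequality uses $\Gamma_{l+1}=O(\sigma_l^4M^2)$ and $P_{l+1}M^2\le\sigma_l$.

Put $k=q_JP_J+1$ and $W=q_JP_J\sigma_J$. We identify $[W]$ with the pairs $(\tau,v)$ of a left vertex and a label at level $J$. Note that $R\le W\le\sigma_J^2$ and $P_J^2M\le W$.

**The real dictionary.** Approximate each coordinate of $\mu$, within $h2^{-h}$, by a sum $h\sum_{i=1}^h\pm2^{-i}$. Regard the $Rh$ signs as symbols in $[2]$, and let $x^0$ be the concatenation of their basis vectors. There is a fixed matrix $E^0$ with

$$\|\mu+E^0x^0\|_\infty\le h2^{-h}.$$

Draw independent planted instances $\pi^1,\dots,\pi^J$, with left labelings $z^1,\dots,z^J$. Let $x^l$ be the concatenation of the basis vectors of the labels in $z^l$.

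The *messages* of level $1$ are the $Rh$ signs. The messages of level $l>1$ are the labels in $z^{l-1}$. By (7), we can assign the messages of each level, in a fixed order, to distinct right vertices of that level. Write $p_e\in[T_l]$ for the message assigned to $e$.

The matrix $E^l$ has one block of $T_l$ rows for each such $e$, and one column for each pair $(\tau,v)$. If $\tau$ has role $t$ and is adjacent to $e$, then block $e$ of column $(\tau,v)$ is

$$\mathrm{dec}_t\Big(\mathrm{sh}_{t,p_e}\big(\text{seed of }\pi^l_{\tau e}(v)\big)\Big).\tag{8}$$

All other blocks are zero. We call the argument of $\mathrm{dec}_t$ in (8) a *share*.

Let the vectors $a_\iota$ be the columns of $E^0E^1\cdots E^J$. They have the stated magnitude and bit length. For $\iota=(\tau,v)$ with $\tau$ of role $t$, put

$$b_\iota=(-1)^t\sum_{e\text{ adjacent to }\tau}\mathbf e_{(e,\ \text{tag of }\pi^J_{\tau e}(v))},$$

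padded with zeros to length $W$. The key is $\mathcal K=\{(\tau,z^J_\tau)\}_\tau$.

**The ideal dictionary.** Use the same formulas, but draw all shares and all tags independently and uniformly.

**Proof of (i).** The planted labels of the neighbors of $e$ all map to one uniform symbol. By (3), we have $E^lx^l=x^{l-1}$ for every $l$, except with probability at most $\sum_l4P_l^2/M\le4J/h$. In that case $\sum_{\iota\in\mathcal K}a_\iota=E^0x^0$.

The planted tags also agree at each $e$. Since $q_J$ is even, the signs cancel, and $\sum_{\iota\in\mathcal K}b_\iota=0$.

**Proof of (ii).** In hybrid $l$, levels $1,\dots,l$ are real, and the later levels have independent uniform shares and tags. Hybrid $J$ is $\mathrm{Real}(\mu)$, and hybrid $0$ is $\mathrm{Ideal}$.

Given a challenge instance for level $l$, generate the earlier levels as real and the later levels as ideal. Then form $E^l$ by (8). This uses the labels of level $l-1$, but not those of level $l$.

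A planted challenge produces hybrid $l$. For a null challenge, the bijections $\mathrm{sh}_{t,p_e}$ make the shares independent and uniform, whatever the messages are. They are also independent of the tags. Hence a null challenge produces hybrid $l-1$.

By averaging, all randomness outside the challenge can be fixed without reducing the advantage. The dictionary is computed by $J$ products of matrices whose dimensions are at most $W^2$. A distinguisher of size $W^c$ between two consecutive hybrids therefore gives a Label Cover distinguisher of size $\sigma_J^{c_J}$, where $c_J$ depends only on $c$.

We now fix the constants in the order $l=J,J-1,\dots,1$:

$$K_l=K(c_l),\qquad c_{l-1}=6K_lc_l.$$

By (7), $\sigma_J^{c_J}\le\sigma_l^{c_l}$ for every $l$. Hypothesis H thus applies to each of the $J$ steps. The bound is uniform in $\mu$, because the worst $\mu$ for each $h$ can be built into the circuit.

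**Proof of (iii).** Write $P=P_J$. Each $b_\iota$ has $P$ nonzero coordinates. In a list of $j\le s$ distinct indices, call a nonzero coordinate of one vector a *repeat* if it is also nonzero in an earlier vector. The total number of repeats does not depend on the order of the list.

Expose the tags one at a time. Each gives a repeat with conditional probability at most $s/M\le2^{-8}$. The probability of at least $Pj/4$ repeats is therefore at most $2^{Pj}2^{-2Pj}=2^{-Pj}$. Since $\sum_{j\ge1}W^j2^{-Pj}=o(1)$, we may assume that no list of any length $j\le s$ has that many repeats.

Consider $y=\sum_{i\le s}\xi_ib_{\iota_i}$, ordered so that $|\xi_i|$ is non-increasing. Let $r_i$ be the number of repeats in the $i$-th vector. Applying the triangle inequality in each coordinate gives

$$\|y\|_1\ge\sum_i|\xi_i|(P-2r_i).$$

Every prefix satisfies $r_1+\dots+r_j\le Pj/4$. Summation by parts then gives $\|y\|_1\ge P\|\xi\|_1/2$.

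The vector $y$ has at most $Ps$ nonzero coordinates. If some $\xi_i$ equals $1$, it follows that

$$\|y\|\ge\frac{P/2}{\sqrt{Ps}}\ge\frac1{2\sqrt s}.\qquad∎$$

### A.5 Proof of Lemma 6

With probability $1-o(1)$, all the Gaussian variables have magnitude at most $h$, and Lemma 5(i) holds for both dictionaries. All vectors $u_i$ and $v_j$ then have norm $h^{O(1)}$, which bounds the entries of $Z$. Moreover, $\sum_{i\in\mathcal S}u_i$ and $\sum_{j\in\mathcal F}v_j$ have norm at most $\sqrt R\,h2^{-h}$.

Sum (4) over $j\in\mathcal F$ for a row $i\notin\mathcal S$. For large $h$, the scaled inner products contribute at most $1$ in absolute value. Rounding contributes at most $k$, and column $j^*$ contributes $2k$. Thus

$$|Z_{i:}\mathbf 1_{\mathcal F}-6k|\le k+1.$$

In the same way, $|Z_{:j}^\top\mathbf 1_{\mathcal S}-2k|\le k+1$ for $j\notin\mathcal F$. The replaced block has all row and column sums equal to $4k$. This proves (5).

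Now put $w=\omega\mathbf 1_{\mathcal F}$ and $\alpha=\theta\mathbf 1_{\mathcal S}$, where

$$\omega=\frac{4k-1/2}{16k^2+1/2},\qquad\theta=\frac{4k+1}{16k^2+1/2}.$$

Both numbers lie in $(0,1)$, and

$$4k\theta=1+\omega,\qquad4k\omega=1-\theta/2,\qquad(4k-1)\theta<1,\qquad(4k+1)\omega>1.$$

Together with (5), these relations give all the conditions (2). So $(w,\alpha)$ is the solution. ∎

### A.6 Proof of Lemma 7

We compare three experiments.

* In the *real* experiment, the algorithm reads $\hat Z$.
* In the *ideal* experiment, both dictionaries are drawn from $\mathrm{Ideal}$.
* In the *unshifted* experiment, the dictionaries are ideal, and the last two terms of (4) are omitted.

The time and reading budgets are enforced in all three. Let $i^\circ$ be an independent uniform row. We track three events:

* $\mathcal E_1$: the algorithm reads entry $(i^*,j^*)$, or more than $s$ entries of row $i^*$, or more than $s$ entries of column $j^*$;
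* $\mathcal E_2$: $i^*\in\mathcal O$;
* $\mathcal E_3$: $i^\circ\in\mathcal O$.

**Step 1: the unshifted experiment.** Here $(i^*,j^*)$ is independent of the matrix. At most $Nk^C\le Ns/h$ entries are read, so at most $N/h$ rows and $N/h$ columns receive more than $s$ queries. Also $N=(1+1/h)N_1$. Hence

$$\Pr[\mathcal E_1]=o(1),\qquad\Pr[\mathcal E_2]=\Pr[\mathcal E_3]+o(1).\tag{9}$$

**Step 2: ideal vectors have no short dependencies.** Count all copies of a dictionary column as one *type*, and each plain column as a type of its own. We claim that, with probability $1-o(1)$, the vector of every type is at distance at least $1/(2\sqrt s)$ from the span of the vectors of any $s-1$ other types.

Give each plain column $a_\iota=0$ and a new coordinate vector $b_\iota$, and enlarge $H$ accordingly. Every type then has the vector $a_\iota+Hb_\iota$. The conclusion of Lemma 5(iii) carries over to the enlarged family, and we condition on a dictionary that satisfies it.

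Fix one type $\iota$ and $s-1$ others. Let $b^\perp$ be the component of $b_\iota$ orthogonal to the $b$-vectors of the others, so that $\|b^\perp\|\ge1/(2\sqrt s)$. Condition on the images of those $b$-vectors under $H$. The vector of type $\iota$ is then Gaussian with covariance $\|b^\perp\|^2I_R$.

Take $R-s$ orthonormal directions that are orthogonal to the vectors of the other types. Independently in each direction, the coordinate of our vector has magnitude below $\|b^\perp\|$ with probability at most $0.7$. Since $R=sh$ and $\log N=O(\log h)$, a union bound gives failure probability at most $N^s\,0.7^{R-s}=o(1)$. This proves the claim. The same claim holds for rows.

**Step 3: the shifts are invisible.** Stop the algorithm just before $\mathcal E_1$ would occur, and add the two shifts in (4) one at a time. We treat the row shift. The column shift is symmetric.

Condition on all randomness except $u_{i^*}$, and assume that the columns satisfy Step 2. Ideal dictionaries are independent of $u_{i^*}$, so this vector is still standard Gaussian. The stopped run is a function of at most $s$ numbers

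$$y_l=\langle u_{i^*},v_{j_l}\rangle-\xi,$$

where the columns $j_l$ have distinct types and are chosen adaptively. Here $\xi=0$ without the shift, and $\xi=\delta:=2k/\Lambda=1/(s^2h)$ with it.

Let $G=BB^\top$ be the Cholesky factorization of the Gram matrix of the vectors $v_{j_l}$, in the order chosen. The first $l$ rows of $B$ are determined before $y_l$ is observed. By Gram–Schmidt, given the earlier observations, $(B^{-1}y)_l$ is Gaussian with variance $1$ and mean $-\xi(B^{-1}\mathbf 1)_l$. By the chain rule, the Kullback–Leibler divergence between the two laws of $y$ is

$$\frac{\delta^2}2\,\mathbb E\big[\mathbf 1^\top G^{-1}\mathbf 1\big].$$

Each diagonal entry of $G^{-1}$ is the inverse squared distance from one vector to the span of the others. By Step 2, it is at most $4s$. Hence $\mathbf 1^\top G^{-1}\mathbf 1\le s\operatorname{tr}G^{-1}\le4s^3$, and the divergence is at most $2\delta^2s^3=o(1)$.

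By Pinsker's inequality, each shift changes the joint law of $(i^*,j^*)$ and the stopped run by $o(1)$ in total variation. In the unshifted experiment, the run is stopped with probability $o(1)$. Therefore (9) also holds in the ideal experiment.

**Step 4: the real experiment.** Condition on $i^*$, $j^*$, $i^\circ$, the Gaussian variables, the $U_{ij}$ and the algorithm's coins. Each of the three events is then a function of the two dictionaries. The keys are not needed to compute it.

In computing (4), truncate the Gaussians and the $U_{ij}$ to $W$ binary places. In every experiment, including the one with a single real dictionary, this changes some entry with probability $o(1)$. Indeed, with probability $1-o(1)$ the argument of each floor moves by at most $2^{-W/2}$, and its fractional part is uniform.

Since $N\le W^5$, each event can now be computed by a circuit of size $W^c$, where $c$ depends only on $C$. This is the constant $c$ of §3.3. Apply Lemma 5(ii) to one dictionary at a time, and average over the conditioning. It follows that (9) holds in the real experiment. Since $\Pr[\mathcal E_3]=\mathbb E|\mathcal O|/N$, the displayed assertion of the lemma is proved.

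**Step 5: the block is not read.** The two copy numbers that define $\mathcal S$ and $\mathcal F$ are independent of $(\hat Z,i^*,j^*)$. Outside $\mathcal E_1$, the algorithm can meet the block in two ways.

* It reads a dictionary column of the chosen copy in row $i^*$, or a dictionary row of the chosen copy in column $j^*$. This has probability at most $2s/D=o(1)$.
* It reads an entry whose row and column are both dictionary indices of the chosen copies. This has probability at most $Nk^C/D^2\le2/h$.

Together with $\Pr[\mathcal E_1]=o(1)$, this completes the proof for rows. The proof for columns is identical. ∎

### A.7 Proofs of Theorems 3 and 8

We have $h<k\le h^2$ and $h^{4C}\le N\le h^{O(1)}$, which gives the stated range of $k$. Part (a) of Theorem 3 is Lemma 6.

The matrices $Z$ and $\hat Z$ differ only on $\mathcal S\times\mathcal F$. By Lemma 7, runs on the two matrices with the same coins agree with probability $1-o(1)$. Let $\mathcal O$ be the set of discarded samples. On input $Z$, we therefore have

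$$\Pr[i^*\in\mathcal O]=\mathbb E|\mathcal O|/N+o(1).$$

Sample $i^*$ is active with probability $1-o(1)$. The same reasoning applies to feature $j^*$. This proves part (b).

For Theorem 8, it again suffices to consider the run on $\hat Z$. By Lemma 7, applied to sets of size at most one, the output is $i^*$ or $j^*$ with probability $o(1)$. Every other element of $\mathcal S$ or $\mathcal F$ has a prescribed copy number, which is independent of this run. Such an element is output with probability at most $1/D$. ∎

### A.8 Proof of Theorem 9

Assume (5). The dual of (6) maximizes $\sum_i\alpha_i$ subject to $\alpha\in[0,1]^N$ and $\|Z^\top\alpha\|_\infty\le1$. The vectors

$$w=\frac{\mathbf 1_{\mathcal F}}{4k},\qquad\alpha=\frac{\mathbf 1_{\mathcal S}}{4k}$$

are feasible, and both have objective value $1/4$. They are therefore optimal.

By (5) and complementary slackness, every primal solution is supported on $\mathcal F$ and satisfies $Z_{\mathcal S\mathcal F}w_{\mathcal F}=\mathbf 1$. Likewise, every dual solution is supported on $\mathcal S$ and satisfies $Z_{\mathcal S\mathcal F}^\top\alpha_{\mathcal S}=\mathbf 1$. The block $3\cdot\mathbf 1\mathbf 1^\top+kI$ is nonsingular, so both solutions are unique.

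In the game, (5) shows that $(\mathbf 1_{\mathcal F}/k,\mathbf 1_{\mathcal S}/k)$ is an equilibrium of value $4$. Every action outside the supports is a strictly worse response. Hence any equilibrium is supported on $\mathcal F$ and $\mathcal S$, and satisfies the same two linear systems with right-hand side $4\cdot\mathbf 1$. It is therefore unique.

The proofs in Appendix A.7 use the training problem only through its active sets, so they apply unchanged. ∎
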